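\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2em,itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{conjecture}{Conjecture 4}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{D^+}

\title{\textbf{A Short Proof of the De Iuliis--Pepe Counterexample on ISS for Time-Delay Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
De Iuliis and Pepe constructed a planar time-delay system that has a Lyapunov--Krasovskii functional with pointwise dissipation but is not input-to-state stable. We give a shorter proof of their theorem, with the same system, input and constants. It rests on one Gronwall argument and one comparison with a straight line. The Gronwall argument also leads to a scalar counterexample, in which a continuous input tending to zero produces an unbounded solution.
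\end{abstract}

\section{Introduction and the conjecture}
Suppose that a Lyapunov--Krasovskii functional (LKF) dissipates at a rate involving only the present value of the solution. Whether this implies input-to-state stability (ISS) was asked in~\cite{cpmc}, and a positive answer is Conjecture~4 of~\cite{survey}. The implication holds under growth restrictions~\cite{cpmc}, and also when the same functional is an LKF for uniform global stability~\cite[Theorem~2.18]{mwcb}. De Iuliis and Pepe~\cite{dp} showed that it fails in general. A second counterexample, which is uniformly globally stable, is reported in~\cite[Remark~2.19]{mwcb}; we have not seen its construction.

This note proves the main theorem of~\cite{dp} in full. It simplifies both halves of the original proof, which is the only one we know.

The first half of that proof bounds the Driver derivative of a functional defined as a maximum. It uses two Taylor expansions with uniform remainders and identifies the active branches, and then invokes general results to return to solutions. We work along solutions from the start. A short Gronwall argument gives one integral inequality, which yields the dissipation estimate, robust forward completeness and the upper bound on the divergent solution.

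The second half follows the solution through each input pulse, by means of a decay estimate, a lower barrier, a level-crossing argument and a no-return argument. We replace these four steps by a single comparison with a straight line.

The example is entirely that of~\cite{dp}. From its original proof we keep the elementary bounds on the functional, the rate in~\eqref{eq:key} and its use for the upper bound, the arctangent identity, and the idea of following one branch through a cycle. The passage from solutions to the Driver derivative goes back to~\cite{driver}. Section~\ref{sec:scalar}, which the proof does not need, adapts the mechanism of~\cite{dp} to a scalar equation.

\paragraph{Notation.}
Let $v^\pm=\max\{\pm v,0\}$, let $|\cdot|$ be the Euclidean norm, and equip $\X=C([-1,0];\R^d)$ with the maximum norm $\norm{\cdot}$. We take $d=2$, except in Section~\ref{sec:scalar}, where $d=1$. With $x_t(\theta)=x(t+\theta)$, the systems have the form
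\begin{equation}\label{eq:general}
 \dot x(t)=f(x_t,u(t)),\qquad x_0=\phi\in\X.
\end{equation}
Here $f:\X\times\R^d\to\R^d$ is Lipschitz on bounded sets, $f(0,0)=0$, and $u$ is measurable and locally essentially bounded. We quote just one result~\cite[Theorem~2]{survey}: equation~\eqref{eq:general} has a unique maximal solution, locally absolutely continuous for $t\ge0$, and this solution is unbounded if its lifetime is finite. The system is \emph{robustly forward complete} if all solutions are global and, for all $T,r>0$, those with $\norm\phi\le r$ and $\norm u_\infty\le r$ are uniformly bounded on $[0,T]$.

The class $\mathcal N$ contains the continuous nondecreasing functions on $\R_{\ge0}$ with value $0$ at $0$. Its strictly increasing members form $\mathcal K$, and the unbounded members of $\mathcal K$ form $\Kinf$. A continuous $\beta(s,t)$ is in $\KL$ if it is of class $\mathcal K$ in $s$ and decreases to $0$ in $t$. The system is \emph{ISS} if there are $\beta\in\KL$ and $\mu\in\mathcal N$ for which all solutions are global and obey
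\begin{equation}\label{eq:iss}
 |x(t)|\le\beta(\norm\phi,t)+\mu(\norm{u_{[0,t]}}_\infty),\qquad t\ge0.
\end{equation}
An \emph{LKF} is a map $V:\X\to\R_{\ge0}$ that is Lipschitz on bounded sets and satisfies $\underline\alpha(|\phi(0)|)\le V(\phi)\le\overline\alpha(\norm\phi)$ with $\underline\alpha,\overline\alpha\in\Kinf$. Its \emph{Driver derivative} in the direction $w\in\R^d$ is
\[
 \D V(\phi,w)=\limsup_{h\downarrow0}\frac{V(\phi_{h,w})-V(\phi)}h,
 \qquad
 \phi_{h,w}(\theta)=
 \begin{cases}
 \phi(\theta+h),&\theta<-h,\\
 \phi(0)+(\theta+h)w,&\theta\ge-h.
 \end{cases}
\]

\begin{conjecture}[{\cite[Section~8.3]{survey}}]
System~\eqref{eq:general} is ISS whenever there are an LKF $V$, $\alpha\in\Kinf$ and $\gamma\in\mathcal N$ with
\[
 \D V(\phi,f(\phi,u))\le-\alpha(|\phi(0)|)+\gamma(|u|)
 \qquad(\phi\in\X,\ u\in\R^d).
\]
\end{conjecture}

\section{The functional, the dynamics, and the input}
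We recall the example of~\cite{dp}. The state is $x=(p,q)$ and the input is $u=(a,b)$. For a history $\phi=(\phi_1,\phi_2)$ we also write $(p,q)=\phi(0)$. For $\sigma=\pm1$, the function $g_\sigma(v)=\frac12((\sigma v)^+)^2$ is $C^1$, with $g_\sigma'(v)\in\{0,v\}$ and $\max_\sigma g_\sigma(v)=v^2/2$. Put
\begin{gather}
 F_\sigma(\phi,\theta)=g_\sigma(\phi_1(\theta))+\tfrac12q^2+g_\sigma(q)-g_\sigma(\phi_2(\theta))-\int_\theta^0\phi_1(r)^2\dd r,\label{eq:F}\\
 V(\phi)=\max_\sigma\max_{-1\le\theta\le0}F_\sigma(\phi,\theta),\qquad
 C(\phi)=\max_\sigma F_\sigma(\phi,0),\qquad E=V-C\ge0.\label{eq:V}
\end{gather}
Note that $C(\phi)=\frac12(p^2+q^2)$. The dynamics are
\begin{equation}\label{eq:system}
 \boxed{\;\dot p=-p-p^5+16\big(1+V(x_t)\big)^3\,b\,E(x_t),\qquad \dot q=-q+a.\;}
\end{equation}
Starting from $\tau_0=0$, define for $n\ge0$
\[
 \varepsilon_n=(-1)^n,\qquad \delta_n=\frac1{64(n+1)},\qquad
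 \rho_n=\tau_n+\frac14,\qquad \tau_{n+1}=\rho_n+\delta_n,
\]
and let
\begin{equation}\label{eq:input}
 \boxed{\;u(t)=\begin{cases}
 \varepsilon_n\,\big(28+32(t-\tau_n),\,0\big)&\text{on the \emph{ramp} }[\tau_n,\rho_n),\\
 \varepsilon_n\,(4,\,-1)&\text{on the \emph{pulse} }[\rho_n,\tau_{n+1}).
 \end{cases}\;}
\end{equation}

\begin{theorem}[{De Iuliis and Pepe~\cite[Theorem~1]{dp}}]\label{thm:main}
Let $V$ be given by~\eqref{eq:F}--\eqref{eq:V}, and let $f$ be the right-hand side of~\eqref{eq:system}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Both $V$ and $f$ are Lipschitz on bounded sets. Moreover $f(0,0)=0$ and $\frac12|\phi(0)|^2\le V(\phi)\le\frac32\norm\phi^2$.
\item System~\eqref{eq:system} is robustly forward complete. For all $\phi\in\X$ and $u=(a,b)\in\R^2$,
\begin{equation}\label{eq:diss}
 \D V(\phi,f(\phi,u))\le-p^2-\tfrac12q^2+a^2\le-\tfrac12|\phi(0)|^2+|u|^2.
\end{equation}
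\item The input~\eqref{eq:input} is piecewise continuous and right-continuous, and $\norm u_\infty=36$. The solution with this input and the constant history $\phi\equiv(2,-4)$ obeys
\begin{equation}\label{eq:peaks}
 \varepsilon_np(\tau_n)>0,\qquad \sqrt{20+12n}\le|x(\tau_n)|\le\sqrt{20+16n}\qquad(n\ge0).
\end{equation}
\end{enumerate}
Hence~\eqref{eq:system} is not ISS, although the hypotheses of Conjecture~4 hold.
\end{theorem}

Section~\ref{sec:lyap} proves (i) and (ii), and Section~\ref{sec:div} proves the rest.

\section{Lyapunov estimates and forward completeness}\label{sec:lyap}
\subsection{Bounds and regularity}
The lower bound in (i) is $V\ge C$. For the upper bound, each of the first three terms of~\eqref{eq:F} is at most $\frac12\norm\phi^2$, and the other two are nonpositive. On a ball of $\X$ the maps $F_\sigma(\cdot,\theta)$ share a Lipschitz constant, which their maximum $V$ inherits. Finally, $f$ is a polynomial in $p,q,a,b,V$ without constant term. This proves~(i).

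\subsection{An estimate along solutions}\label{sec:along}
Let $x$ be continuous on $[-1,T]$. For $s\in[-1,T]$, a \emph{branch born at $s$} is a function
\[
 t\longmapsto F_\sigma(x_t,s-t),\qquad t\in[s,s+1]\cap[0,T].
\]
Thus $V(x_t)$ is the largest value at $t$ of a branch born in $[t-1,t]$. The following lemma uses only the form~\eqref{eq:V}, and holds for any finite family of continuous functions $F_\sigma$.

\begin{lemma}\label{lem:max}
Let $m\in L^1(0,T)$ and $K\ge0$. Suppose that the branches and $t\mapsto C(x_t)$ are absolutely continuous, and that
\begin{enumerate}[label=\textup{(\alph*)}]
\item each branch has derivative at most $m(t)$ almost everywhere;
\item $\ddt C(x_t)\le m(t)+KE(x_t)$ almost everywhere.
\end{enumerate}
Then $V(x_t)\le V(x_0)+\int_0^tm$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Put
\[
 M(t)=\int_0^tm,\qquad Z(t)=C(x_t)-M(t),\qquad N=\max\Big\{V(x_0),\,\max_{[0,T]}Z\Big\}.
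\]
By (a), any branch minus $M$ is nonincreasing. Its first value is at most $V(x_0)$ if the branch is born at $s\le0$, and at most $Z(s)$ if it is born at $s>0$. Hence $V(x_t)-M(t)\le N$, and it remains to show that $N=V(x_0)$.

The last inequality says that $E(x_t)\le N-Z(t)$. So (b) gives $\dot Z\le K(N-Z)$, and $e^{Kt}(N-Z(t))$ is nondecreasing. If $N>V(x_0)$, this function is positive at $t=0$, because $Z(0)\le V(x_0)$, and yet it vanishes where $Z$ is largest. This is impossible.
\end{proof}

Take any solution of~\eqref{eq:system} on $[0,T]$, with any input. Each branch has derivative $-p^2+q\dot q+g_\sigma'(q)\dot q$, where $g_\sigma'(q)\in\{0,q\}$. Also
\[
 \ddt C(x_t)=-p^2-p^6+q\dot q+16(1+V)^3bp\,E.
\]
The lemma therefore applies with $m=-p^2+q\dot q+(q\dot q)^+$ and with $K$ the essential supremum of $16(1+V)^3|bp|$ on $[0,T]$. It gives
\begin{equation}\label{eq:key}
 \boxed{\;V(x_t)\le V(x_0)+\int_0^t\big(-p^2+q\dot q+(q\dot q)^+\big)\dd r.\;}
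\end{equation}
We have $q\dot q=aq-q^2\le\frac12(a^2-q^2)$, and so $(q\dot q)^+\le\frac12a^2$. Thus
\begin{equation}\label{eq:int}
 V(x_t)\le V(x_0)+\int_0^t\big(-p^2-\tfrac12q^2+a^2\big)\dd r.
\end{equation}
By (i), $|x(t)|^2\le3\norm{x_0}^2+2t\norm{u_{[0,t]}}_\infty^2$ as long as the solution exists. This proves robust forward completeness.

Now let $x$ start from $\phi$ under a constant input $u$. Since $t\mapsto f(x_t,u)$ is continuous, $x$ has right derivative $w=f(\phi,u)$ at $0$, so $\norm{x_h-\phi_{h,w}}=o(h)$. By (i), $V(\phi_{h,w})=V(x_h)+o(h)$. Taking $t=h\downarrow0$ in~\eqref{eq:int} gives the first inequality of~\eqref{eq:diss}. The second is immediate, and (ii) is proved.

\section{Divergence under the prescribed input}\label{sec:div}
On a ramp $|u|$ runs through $[28,36)$, and on a pulse $|u|=\sqrt{17}$. The switching times do not accumulate, since $\tau_n\ge n/4$. This gives the stated properties of $u$. The solution of $\dot q=-q+a$ with $q(0)=-4$ is
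\[
 q(t)=\varepsilon_n\big(32(t-\tau_n)-4\big)\ \text{ on }[\tau_n,\rho_n],\qquad
 q(t)=4\varepsilon_n\ \text{ on }[\rho_n,\tau_{n+1}].
\]
In particular $q(\tau_n)^2=16$, so~\eqref{eq:peaks} is equivalent to
\[
 \sqrt{4+12n}\le\varepsilon_np(\tau_n)\le\sqrt{4+16n}.
\]

\paragraph{Upper bound.}
The constant history has $F_\sigma(\phi,\theta)=F_\sigma(\phi,0)+4\theta$, so $V(x_0)=C(x_0)=10$. Insert $V\ge C$ and $\int_0^tq\dot q=\frac12q(t)^2-8$ in~\eqref{eq:key} to get $p(t)^2\le4+\int_0^t(2q\dot q)^+$. The integral is the total rise of $q^2$, which is $16$ on each ramp and $0$ on each pulse. Therefore
\begin{equation}\label{eq:upper}
 p(t)^2\le4+16n\qquad(0\le t\le\tau_n).
\end{equation}

\paragraph{Lower bound.}
We use induction, starting from $p(0)=2$. Assume that $P:=\varepsilon_np(\tau_n)\ge\sqrt{4+12n}$, and put
\[
 y=\varepsilon_{n+1}p,\qquad L=\sqrt{P^2+12}\ge\sqrt{4+12(n+1)}.
\]
It suffices to prove $y(\tau_{n+1})\ge L$. Observe that $L\ge4$ and $L^4\ge144(n+1)^2>1/\delta_n$.

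On the ramp, $\dot p=-p-p^5$, so $\ddt\arctan(p^2)=-2p^2$. Hence $|y(\rho_n)|\le P<L$, and the integral of $p^2$ over the ramp is at most $\pi/4$. By~\eqref{eq:upper}, its integral over the pulse is at most $(20+16n)\delta_n\le5/16$. The two integrals add up to less than $3/2$.

Let $t\in[\rho_n,\tau_{n+1}]$. Since $t-\tau_n<1$, we may evaluate the branch born at $\tau_n$ with $\sigma=\varepsilon_n$. Term by term, \eqref{eq:F} gives
\[
 V(x_t)\ge\tfrac12P^2+8+8-0-\tfrac32=\tfrac12L^2+\tfrac{17}2,
 \qquad\text{while}\qquad C(x_t)=\tfrac12y^2+8.
\]
Whenever $|y(t)|\le L$ we thus have $E\ge\frac12$, and
\begin{equation}\label{eq:speed}
 \dot y=-y-y^5+16(1+V)^3E\ \ge\ -L-L^5+L^6\ \ge\ 2L^5\ >\ 2L/\delta_n.
\end{equation}
Here $y$ is $C^1$ on $[\rho_n,\tau_{n+1}]$, with one-sided derivatives at the ends.

The segment from $(\rho_n,-L)$ to $(\tau_{n+1},L)$ has slope $2L/\delta_n$, and the graph of $y$ starts strictly above it. At a first contact we would have $|y|\le L$ and $\dot y\le2L/\delta_n$, contrary to~\eqref{eq:speed}. So $y(\tau_{n+1})>L$, and (iii) follows.

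\medskip
By (i) and (ii), the hypotheses of Conjecture~4 hold with $\alpha(s)=s^2/2$ and $\gamma(s)=s^2$. By (iii), a bounded input produces an unbounded solution, which~\eqref{eq:iss} forbids. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{A scalar example with a vanishing input}\label{sec:scalar}
If the aim is only to refute the conjecture, the induction can be avoided too: we choose the solution first and solve for the input. As in~\cite{dp}, the functional is a maximum and a large gain multiplies $E$. For $d=1$, apply~\eqref{eq:V} to the single function
\[
 F(\phi,\theta)=2\phi(0)^-+\phi(\theta)-\int_\theta^0\phi(r)\dd r.
\]
Then $C(\phi)=|\phi(0)|$. With these new $V$ and $E$, consider
\begin{equation}\label{eq:scalar}
 \boxed{\;\dot x=-x+u\,\big[1+x^+\,V(x_t)^6E(x_t)\big].\;}
\end{equation}

\begin{theorem}\label{thm:scalar}
The right-hand side $f$ of~\eqref{eq:scalar} is Lipschitz on bounded sets, $f(0,0)=0$, and the system is robustly forward complete. The functional $V$ is globally Lipschitz and, for all $\phi\in\X$ and $u\in\R$,
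\[
 |\phi(0)|\le V(\phi)\le4\norm\phi,\qquad \D V(\phi,f(\phi,u))\le-|\phi(0)|+2|u|.
\]
Nevertheless, some initial history and some continuous input with $u(t)\to0$ as $t\to\infty$ give an unbounded solution.
\end{theorem}

\begin{proof}
Each $F(\cdot,\theta)$ is $4$-Lipschitz and vanishes at $0$. With $V\ge C$, this gives the bounds on $V$ and the regularity of $V$ and $f$. Along a solution, a branch has derivative $-x$ where $x>0$ and $x-2u$ where $x<0$. Where $x=0$, the functions $x^-$ and $|x|$ are minimal, so their derivatives vanish when they exist. Hence (a) holds with $m=-|x|+2|u|$. So does (b), since $\ddt|x|\le-|x|+|u|+|u|x^+V^6E$ almost everywhere. Lemma~\ref{lem:max} now gives robust forward completeness and the Driver estimate, exactly as in Section~\ref{sec:along}.

For $t\ge4$, define the $C^1$ functions
\[
 \Lambda(t)=\big((1-t^2\sin^22\pi t)^+\big)^2,\qquad
 \xi(t)=t^{-1/2}\big(1-20\sin^22\pi t+t\Lambda(t)\big).
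\]
Then $0\le\Lambda\le1$, and $\xi(t)\le H(t):=t^{1/2}+t^{-1/2}$ with equality on $\frac12\mathbb Z$.

Fix $t\ge5$ and choose $s\in\frac12\mathbb Z\cap[t-1,t-\frac12]$. Because $|\sin2\pi r|\ge4\operatorname{dist}(r,\frac12\mathbb Z)$, the part of $[t-1,t]$ where $\Lambda>0$ has measure at most $1/(t-1)$. Also $\int_s^t\sin^22\pi r\dd r\ge\frac14$. Therefore
\[
 \int_s^t\xi\le\frac1{\sqrt{t-1}}\Big(1+\frac t{t-1}\Big)-\frac5{\sqrt t}\le-\frac2{\sqrt t}.
\]
Since $H(t)-H(s)\le\sqrt t-\sqrt s\le t^{-1/2}$, we obtain $\xi(s)-\int_s^t\xi\ge H(t)+t^{-1/2}$. As $C(\xi_t)=2\xi(t)^-+\xi(t)$, the branch born at $s$ shows that
\begin{equation}\label{eq:gap}
 V(\xi_t)\ge t^{1/2},\qquad E(\xi_t)\ge t^{-1/2}.
\end{equation}

On $t\ge5$, the function $\xi$ solves~\eqref{eq:scalar} with the continuous input
\[
 u(t)=\frac{\dot\xi(t)+\xi(t)}{1+\xi(t)^+V(\xi_t)^6E(\xi_t)}.
\]
Where $\Lambda=0$ we also have $\dot\Lambda=0$, so the numerator is $O(t^{-1/2})$, while the denominator is at least $1$. Where $\Lambda>0$ we have $|\sin2\pi t|<1/t$, so $\dot\Lambda=O(t)$ and $\xi\ge\frac15t^{-1/2}$. There the numerator is $O(t^{3/2})$, and by~\eqref{eq:gap} the denominator is at least $t^2/5$. Thus $u(t)=O(t^{-1/2})$, whereas $\xi(k)\ge\sqrt k$ for all integers $k\ge5$. Shifting time by $5$ finishes the proof.
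\end{proof}

\section{Conclusions}
The theorem of De Iuliis and Pepe, with all its constants, follows from the integral inequality~\eqref{eq:key} and the slope bound~\eqref{eq:speed}. The lemma behind~\eqref{eq:key} also shows that Conjecture~4 fails for scalar systems, and that pointwise dissipation does not keep solutions bounded even when the input tends to zero.

\begin{thebibliography}{9}
\bibitem{survey}
A.~Chaillet, I.~Karafyllis, P.~Pepe, and Y.~Wang,
``The ISS framework for time-delay systems: a survey,''
\emph{Mathematics of Control, Signals, and Systems}, vol.~35, pp.~237--306, 2023.

\bibitem{cpmc}
A.~Chaillet, P.~Pepe, P.~Mason, and Y.~Chitour,
``Is a point-wise dissipation rate enough to show ISS for time-delay systems?,''
\emph{IFAC-PapersOnLine}, vol.~50, pp.~14356--14361, 2017.

\bibitem{dp}
V.~De Iuliis and P.~Pepe,
``A candidate counterexample to a conjecture on ISS for time-delay systems,''
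arXiv:2609.22491, 2026.

\bibitem{driver}
R.~D.~Driver,
``Existence and stability of solutions of a delay-differential system,''
\emph{Archive for Rational Mechanics and Analysis}, vol.~10, pp.~401--426, 1962.

\bibitem{mwcb}
A.~Mironchenko, F.~Wirth, A.~Chaillet, and L.~Brivadis,
``A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation,''
arXiv:2603.15346, 2026 (revised version).
\end{thebibliography}
\end{document}
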